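# A SHORT COMPLEXITY PROOF FOR THE PRIMAL-DUAL INTERIOR-POINT ALGORITHM BASED ON THE LI–QIAN KERNEL FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Qian analyzed an interior-point algorithm for linear optimization whose kernel function has an integral barrier term. Their analysis rests on the general theory of eligible kernel functions. We prove their iteration bounds directly from Taylor's theorem and the triangle inequality. The setting is theirs: a strictly feasible start near the central path, a threshold $\tau\ge2$, and the default step size. Under the usual parameter choices, the bounds are $O(\sqrt n(\log n)^2\log\frac n\epsilon)$ for large updates and $O(\sqrt n\log\frac n\epsilon)$ for small updates. Their explicit bounds also follow, with the number of outer iterations rounded up.

## 1. Introduction

The polynomial-time theory of interior-point methods began with Karmarkar [4]. Peng, Roos and Terlaky [7] improved the bounds for large-update methods by replacing the logarithmic barrier with self-regular functions. Bai, El Ghami and Roos [2] then defined eligible kernel functions and gave a scheme that produces iteration bounds for each of them. Further kernel functions are treated in [1, 3], among many other papers.

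In [6], S. Li and W. Qian applied the scheme of [2] to

$$
\psi(t)=\frac{t^2-1}{2}-\int_1^t(2-\xi)\,e^{\frac1\xi-1}\,d\xi,\qquad t>0. \tag{1}
$$

Their main result is the pair of bounds stated in the abstract. Running the scheme takes eight steps, but most of the proof lies in the theory that justifies it. That theory has four ingredients, and this paper replaces each by a direct argument of a few lines.

| Task | Proof through [2, 6] | Proof given here |
|---|---|---|
| Growth of the barrier after an update | An extremal problem in $n$ variables, and bounds on the inverse of $\psi$ | The triangle inequality |
| Decrease at the default step | A chain of step-size lemmas, and an auxiliary lemma on convex functions | Taylor's theorem on $[r,\infty)^n$ |
| Lower bound for the gradient | A second extremal problem | The scalar bound $2\psi\le(\psi')^2$ |
| Number of inner iterations | A lemma on nonlinear recurrences | A fixed decrease in the square root of the barrier |

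The main point is that the default step size is the textbook step $1/M$, where $M$ bounds $\psi''$ on an interval $[r,\infty)$ that the step cannot leave. The later analyses known to us, such as [3], retain the step-size lemmas and the growth theorem of [2]. The proof below imports no result on kernel functions or interior-point methods.

Several of its ideas come from earlier work. The use of exponential convexity, inequality (7), is from [7]. The quadratic bounds (8) are standard and appear in [2]. The default step size and the statement of inequality (11) are also due to [2]; only the short derivation of (11) is offered here. Applying Taylor's theorem on a region where the gradient at most doubles is a known device for gradient descent; see H. Li et al. [5, Lemma 3.3 and Remark 3.4]. Treating a barrier update by the triangle inequality is familiar from the classical norm-based proximity measures [8].

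Section 2 specifies the algorithm. Section 3 proves two lemmas in one variable, and Section 4 derives the iteration bounds. Section 5 concludes.

## 2. Primal-dual interior-point algorithm

### 2.1. The central path

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. The problems to be solved are

$$
\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.
$$

A feasible triple $(x,y,s)$ is *strictly feasible* if $x,s>0$. Products, quotients and square roots of vectors are taken componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. The central path consists of the strictly feasible triples with $xs=\mu\mathbf 1$ for some $\mu>0$. Deviation from it is measured through

$$
v=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i).
$$

### 2.2. The search directions

Put $\bar A=\frac1\mu A\operatorname{diag}(x/v)$. The scaled directions are determined by

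$$
\bar Ad_x=0,\qquad \bar A^T\Delta y+d_s=0,\qquad d_x+d_s=-\nabla\Psi(v). \tag{2}
$$

Thus $d_x$ and $d_s$ are the orthogonal projections of $-\nabla\Psi(v)$ onto the null space and the row space of $\bar A$. Writing $\sigma=\|\nabla\Psi(v)\|$, we have

$$
\|d_x\|^2+\|d_s\|^2=\sigma^2. \tag{3}
$$

A step of size $\alpha$ leads to

$$
x_+=\frac xv(v+\alpha d_x),\qquad y_+=y+\alpha\Delta y,\qquad s_+=\frac sv(v+\alpha d_s). \tag{4}
$$

By (2), it preserves the equality constraints. If both vectors in parentheses are positive, the new triple is strictly feasible and

$$
v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}. \tag{5}
$$

### 2.3. The generic algorithm

Fix $\tau\ge2$, as in [6], together with $0<\theta<1$ and $0<\epsilon<n$. The algorithm starts with $\mu=1$ and a strictly feasible triple satisfying $\Psi(v)\le\tau$. The start $x=s=\mathbf 1$ assumed in [6] is a special case.

> **while** $n\mu\ge\epsilon$ **do** (outer iteration)
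>
> $\qquad\mu:=(1-\theta)\mu$, and recompute $v$;
>
> $\qquad$**while** $\Psi(v)>\tau$ **do** (inner iteration)
>
> $\qquad\qquad$solve (2), take the step (4), and recompute $v$.

The *default step size* is

$$
\tilde\alpha=\frac1M,\qquad\text{where } M=\psi''(r)\ \text{ and }\ \psi'(r)=-2\sigma. \tag{6}
$$

In the notation of [2, 6] this is $1/\psi''(\rho(2\delta))$, with $\delta=\sigma/2$ and $\rho$ the inverse of $-\frac12\psi'$ on $(0,1]$. We also allow any step size that keeps $x,s>0$ and lowers $\Psi$ at least as much as $\tilde\alpha$ does.

## 3. Properties of the kernel function

Write $E(t)=e^{\frac1t-1}$. Differentiating (1) gives

$$
\psi'(t)=t-(2-t)E(t),\qquad
\psi''(t)=1+\frac{t^2-t+2}{t^2}E(t),\qquad
\psi'''(t)=-\frac{3t+2}{t^4}E(t).
$$

Hence $\psi(1)=\psi'(1)=0$ and $\psi''(1)=3$, and $\psi''$ is decreasing and greater than $1$. In particular, $\psi$ is nonnegative and decreases on $(0,1]$. On that interval $\psi'$ increases from $-\infty$ to $0$, so (6) determines $r$ uniquely.

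**Lemma 3.1.** *For all $t_1,t_2>0$,*

$$
\psi(\sqrt{t_1t_2})\le\tfrac12\big(\psi(t_1)+\psi(t_2)\big). \tag{7}
$$

*Moreover,*

$$
(t-1)^2\le2\psi(t)\le\psi'(t)^2\quad(t>0),\qquad 2\psi(t)\le3(t-1)^2\quad(t\ge1). \tag{8}
$$

*Proof.* Since $t+1/t\ge2$,

$$
(t\psi'(t))'=2t+\Big(2t+\frac2t-3\Big)E(t)>0.
$$

So $z\mapsto\psi(e^z)$ is convex, which gives (7).

The two comparisons with $(t-1)^2$ follow from Taylor's theorem at $1$, because $\psi''\ge1$ everywhere and $\psi''\le3$ on $[1,\infty)$. Taylor's theorem at $t$ gives the remaining one:

$$
0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.\qquad\square
$$

For $z\ge2$ let

$$
L(z)=1+\log\frac{3z}2.
$$

Then $L(z)\ge1+\log3>2$. The function $z/L(z)^2$ is therefore increasing, since its derivative is $(L(z)-2)/L(z)^3$.

**Lemma 3.2.** *If $\sigma\ge2$ and $\psi'(r)=-2\sigma$, then $\psi''(r)\le\frac{11}4\sigma L(\sigma)^2$.*

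*Proof.* We have $r<\frac12$, because $\psi'(\frac12)=\frac12-\frac32e>-4$. The equation for $r$ reads $(2-r)E(r)=2\sigma+r$. It gives $E(r)\le\frac{4\sigma+1}3\le\frac32\sigma$, that is, $1/r\le L(\sigma)$. It also gives

$$
r^2\psi''(r)=r^2+r^2E(r)+2\sigma+r\le\tfrac14+\tfrac38\sigma+2\sigma+\tfrac12\le\tfrac{11}4\sigma.\qquad\square
$$

## 4. Analysis of the algorithm

We follow the single quantity

$$
N(v)=\sqrt{2\Psi(v)}.
$$

It is the Euclidean norm of the vector with entries $h(v_i)$, where $h=\sqrt{2\psi}$.

**Step 1. Bound $N$ after an update of $\mu$.**

The update replaces $v$ by $\beta v$, where $\beta=1/\sqrt{1-\theta}>1$. For every $t>0$,

$$
h(\beta t)\le\sqrt3\,\beta\,\big(h(t)+\theta\big).
$$

Indeed, if $\beta t\le1$, then $h(\beta t)\le h(t)$ because $\psi$ decreases on $(0,1]$. If $\beta t>1$, then (8) and $1/\beta\ge1-\theta$ give

$$
h(\beta t)\le\sqrt3(\beta t-1)\le\sqrt3\,\beta\,(t-1+\theta)\le\sqrt3\,\beta\,\big(h(t)+\theta\big).
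$$

Before the update $N(v)\le\sqrt{2\tau}$. The triangle inequality now yields

$$
N(\beta v)\le R:=\sqrt{\frac3{1-\theta}}\,\big(\sqrt{2\tau}+\theta\sqrt n\big). \tag{9}
$$

**Step 2. Bound the decrease of $\Psi$ in an inner iteration.**

Let $r$ and $M$ be as in (6), so that $\psi''\le M$ on $[r,\infty)$. For each $i$ we have $\psi'(v_i)\ge-\sigma>\psi'(r)$. Hence $v_i>r$ and

$$
\sigma\le\psi'(v_i)-\psi'(r)\le M(v_i-r). \tag{10}
$$

So $v_i\ge r+\sigma/M$. By (3), no entry of $\tilde\alpha d_x$ or $\tilde\alpha d_s$ exceeds $\sigma/M$ in absolute value. The points $v$, $v+\tilde\alpha d_x$ and $v+\tilde\alpha d_s$ therefore all lie in the convex set $[r,\infty)^n$. In particular, the default step is strictly feasible.

Apply (5) and (7), then Taylor's theorem on this set, and finally (2) and (3):

$$
\begin{aligned}
\Psi(v_+)&\le\tfrac12\Psi(v+\tilde\alpha d_x)+\tfrac12\Psi(v+\tilde\alpha d_s)\\
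&\le\Psi(v)+\frac{\tilde\alpha}2\nabla\Psi(v)^T(d_x+d_s)+\frac{M\tilde\alpha^2}4\big(\|d_x\|^2+\|d_s\|^2\big)\\
&=\Psi(v)-\frac{\sigma^2}{4M}.
\end{aligned} \tag{11}
$$

Every other allowed step size achieves at least this decrease.

**Step 3. Count the iterations.**

Consider an inner iteration, and write $N=N(v)$ and $N_+=N(v_+)$. Then $N>\sqrt{2\tau}\ge2$. We also have $N\le R$ by (9) and (11), and $N\le\sigma$ by summing (8) over the coordinates. From (11), Lemma 3.2 and the monotonicity of $z/L(z)^2$,

$$
N^2-N_+^2\ge\frac{\sigma^2}{2M}\ge\frac{2\sigma}{11L(\sigma)^2}\ge\frac{2N}{11L(N)^2}\ge\frac{2N}{11L(R)^2}.
$$

Dividing by $N+N_+\le2N$ gives

$$
N-N_+\ge\frac1{11L(R)^2}.
$$

After each update $N$ is at most $R$, and it never becomes negative. So an outer iteration contains at most $11RL(R)^2$ inner iterations. After $k\ge1$ outer iterations, $n\mu=n(1-\theta)^k<ne^{-k\theta}$. So there are at most $\lceil\frac1\theta\log\frac n\epsilon\rceil$ outer iterations. This proves the following theorem.

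**Theorem 4.1.** *Let $\tau\ge2$, $0<\theta<1$ and $0<\epsilon<n$. With the start and step sizes of Section 2.3, all iterates are strictly feasible, and the algorithm stops after at most*

$$
11R\Big(1+\log\frac{3R}2\Big)^2\Big\lceil\frac1\theta\log\frac n\epsilon\Big\rceil
$$

*inner iterations in total, where $R=\sqrt{3/(1-\theta)}\,(\sqrt{2\tau}+\theta\sqrt n)$.*

**Step 4. Choose the parameters.**

**Corollary 4.2.** *In Theorem 4.1, let $n\ge2$ and $\epsilon\le n/2$, and let $\theta$ be bounded away from $1$.*

1. *(Large updates.) If $\tau=O(n)$ and $\theta=\Theta(1)$, the number of iterations is $O\big(\sqrt n(\log n)^2\log\frac n\epsilon\big)$.*
2. *(Small updates.) If $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$, the number of iterations is $O\big(\sqrt n\log\frac n\epsilon\big)$.*

*Proof.* In the first case $R=O(\sqrt n)$, and in the second $R=O(1)$. The conditions on $n$ and $\epsilon$ serve only to keep the logarithms away from zero. $\square$

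**Remark 4.3 (the explicit bounds of [6]).** Steps 7 and 8 of [6] bound the number of inner iterations per outer iteration by $44\sqrt{\Psi_0}\,\Lambda^2$. Here $\Lambda=1+\log(1+2\sqrt{\Psi_0})$ and, respectively,

$$
\Psi_0=\frac{2\tau+2\sqrt{2n\tau}+n\theta}{2(1-\theta)}\qquad\text{or}\qquad\Psi_0=\frac{R^2}2.
$$

Our Step 3 implies both bounds. In either case $R^2\le6\Psi_0$ and $\Psi_0\ge4$, so $\Lambda\ge1+\log5>2.6$. Consequently

$$
L(R)\le\Lambda+\log\frac{3\sqrt6}4<\Lambda+0.61<\frac54\Lambda,
$$

and

$$
11RL(R)^2\le11\sqrt6\cdot\frac{25}{16}\sqrt{\Psi_0}\,\Lambda^2<44\sqrt{\Psi_0}\,\Lambda^2.
$$

This also closes a gap. In [6] the first value of $\Psi_0$ is derived from $\psi(t)\le(t^2-1)/2$ for $t>1$. That inequality fails for large $t$, because the integrand in (1) tends to $-\infty$.

The number of outer iterations is written in [6] without rounding. Rounding is needed in general: the unrounded expression tends to $0$ as $\epsilon\to n$, while the first update can already force an inner iteration.

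## 5. Conclusion

The large-update and small-update bounds of Li and Qian, for their algorithm and their range $\tau\ge2$, follow from two estimates on $\sqrt{2\Psi}$. An update of $\mu$ leaves this quantity at most $R$, and each inner iteration lowers it by at least $1/(11L(R)^2)$. Neither estimate needs an extremal problem, the inverse of $\psi$, or the eligibility conditions $t\psi''-\psi'>0$ and $2(\psi'')^2-\psi'\psi'''>0$. The orders of the bounds are those of [6]; the contribution is the short, self-contained proof.
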